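\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\Phib}{\overline\Phi}

\title{Optimal Power in Ordered Sequential Testing:\\
Signal Arrangements and Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

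\begin{abstract}
We determine the best power attainable under false discovery rate (FDR)
control when hypotheses are decided irrevocably in a prespecified order
and the signals are clustered. The possible arrangements may form any
family of sets of size $s$. Let $C$ be the Shannon capacity of the
channel from the signal set to the $p$-values, and let $\Delta$ be the
Kullback--Leibler information in one signal. For regular alternatives,
as the mean run length grows, the minimax power at level $\alpha$ is
$1-(1-\alpha)C/(s\Delta)+o(1)$, uniformly over the family and the number
of hypotheses. The attaining procedures control the FDR in finite samples
under every configuration. For Gaussian effects that diverge arbitrarily
slowly, the same power is attainable without any clustering. This gives
a sharp price of irrevocability: sequential power is asymptotically at
least the average of offline power over all smaller squared effect sizes.
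Finally, we exhibit arrangements for which power tends to one at every
fixed effect size, whereas rejection-count rules, fallback rules, and all
procedures valid under arbitrary dependence need effects of Bonferroni
size.
\end{abstract}

\section{Introduction}

When hypotheses are tested in a prespecified order, the false nulls often
form a pattern. A fault persists over successive inspections, an
association extends along a chromosome, or an anomaly recurs
periodically. Earlier outcomes then help to predict which hypothesis is
worth testing next. If decisions cannot be revised, however, some signals
pass before the pattern has been recognized.

Ordered procedures exploit such patterns in different ways.
Fixed-sequence rules favor an initial run of signals \citep{lynch2017},
and fallback rules pass a testing level along consecutive rejections
\citep{wiens2003}. LOND and LORD control the false discovery rate (FDR) of
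\citet{bh1995} through the number or the times of earlier discoveries
\citep{jm2015,jm2018}. \citet{grandhi2026} combine rejection counts with
level transfer, so that FDR thresholds respond to the arrangement of
earlier rejections. Their simulations show that power depends on signal
placement and on the allocation weights, and they ask how external
information should guide the allocation. This raises a more basic
question, which we address here. Given what is known about the
arrangement, how much power can any sequential procedure have?

Existing optimality results do not answer it. \citet{chen2017} show that
LORD attains the offline selection boundary when sparse signals are
placed independently. \citet{ao2024} study regret under a constraint on
average local FDR. \citet{gang2023} adapt to smoothly varying signal
proportions with asymptotic FDR control; their Remark~2 identifies online
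optimality, including the prediction of future patterns, as open. Offline
theory covers unstructured sparse signals \citep{abraham2024}, hidden
Markov models \citep{sun2009}, and tests of the global null against
general families of sets \citep{addario2010}.

We describe the possible arrangements by a family $\cA$ of signal sets of
size $s$, and we require FDR control whether or not the true set belongs
to $\cA$. Let $C$ be the capacity of the channel that maps $A\in\cA$ to
the $p$-values, and let $\Delta$ be the information in one signal. Our
main result, Theorem~\ref{thm:main}, states that
\[
\text{minimax power at level }\alpha
=1-(1-\alpha)\frac{C}{s\Delta}+o(1)
\]
as the mean run length diverges. Nothing else is assumed about the family.
Thus $C/\Delta$ is, up to $o(s)$, the number of signals that must be
sacrificed to learn the arrangement. The factor $1-\alpha$ only reflects
the option of rejecting everything with probability $\alpha$.

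Three further results concern Gaussian statistics. First, power
$1-C/(s\Delta)-o(1)$ is attainable for every family and every order when
the effect size diverges, however slowly. Second, this power is
asymptotically at least an average of offline powers, with equality for
suitable families. Third, the gain generally requires both the values of
unrejected $p$-values and a restriction on dependence.

The paper is organized as follows. Section~\ref{s:setup} gives the
framework and its connections with filtering. Section~\ref{s:proc}
constructs the procedures, and Section~\ref{s:opt} establishes their
optimality. Section~\ref{s:disc} discusses limitations. All proofs are in
the appendices.

\section{Problem Formulation and Related Work}
\label{s:setup}

\subsection{Ordered testing framework and error criteria}

Hypotheses $H_1,\ldots,H_m$ have $p$-values $P_1,\ldots,P_m$. Write
$[m]=\{1,\ldots,m\}$ and $\cF_i=\sigma(P_1,\ldots,P_i)$. The false nulls,
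or \emph{signals}, form a fixed unknown set $A\subseteq[m]$ of size $s$.
A procedure is \emph{sequential} if its rejection indicator $D_i$ depends
only on $P_1,\ldots,P_i$ and, possibly, an independent random seed. An
\emph{offline} procedure may use all $m$ values in each decision. Our
constructions have the form $D_i=\one\{T_i>0,\ P_i\le T_i\}$, where $T_i$
is \emph{predictable}, that is, $\cF_{i-1}$-measurable.

Let $R_t$, $V_t$, and $S_t$ be the numbers of all, false, and true
discoveries through position $t$. Put
\[
\FDP(t)=\frac{V_t}{R_t\vee1},\qquad
\FDR=\E[\FDP(m)],\qquad
\Pow=\E[S_m/s].
\]

\begin{definition}[Validity]
A sequential procedure is \emph{$\alpha$-valid}, for $\alpha\in(0,1)$, if
$\E[\max_{t\le m}\FDP(t)]\le\alpha$ for every $A\subseteq[m]$ and every
joint distribution satisfying
\begin{equation}
\Pr(P_i\le u\mid\cF_{i-1})\le u,\qquad u\in[0,1],\quad i\notin A.
\label{eq:null}
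\end{equation}
\end{definition}

This criterion, also called SupFDR control \citep[see][]{xu2026}, bounds
the FDR at all deterministic and data-dependent times. Independent valid
$p$-values satisfy \eqref{eq:null}.

\subsection{Signal arrangements and alternatives}

A \emph{family of arrangements} is a nonempty collection $\cA$ of subsets
of $[m]$, each of size $s\ge1$. A \emph{run} of a set is a maximal
interval contained in it. We let $b\le s$ be an upper bound on the number
of runs of every member and call $\ell=s/b$ the \emph{mean run length}.
The choice $b=s$ imposes no restriction.

Power is evaluated under the law $\Pr_A$ for which the $p$-values are
independent, with density $g$ on $A$ and uniform elsewhere. Subscripts
$A$ refer to this law. We assume that $g>0$ on $(0,1)$ and that
\[
\Delta=\int_0^1g\log g>0,\qquad v=1+\int_0^1(1+g)\log^2g<\infty.
\]

\begin{definition}[Regular alternative]
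The density $g$ is \emph{regular} if it is nonincreasing on $(0,1)$,
$g(u)\to0$ as $u\uparrow1$, and $g(u)\ge\log^4(1/u)$ for all small $u$.
\end{definition}

The main example is the one-sided Gaussian test $P_i=\Phib(X_i)$, where
$\Phib=1-\Phi$ and a signal has $X_i\sim\mathcal N(\mu,1)$ with $\mu>0$.
Here
\[
g_\mu(u)=\exp\{\mu\Phib^{-1}(u)-\mu^2/2\},\qquad
\Delta=\mu^2/2,\qquad v=1+2\mu^2+\mu^4/2.
\]
Beta densities with first parameter below one and second parameter above
one are also regular. Throughout, $c$ denotes an absolute constant whose
value may change.

\subsection{The capacity of a family}

For $B\subseteq[m]$ and a prior $Q$ on $\cA$, define
\[
\Lambda_B=\prod_{i\in B}g(P_i),\qquad
\Lambda_Q=\sum_BQ(B)\Lambda_B,\qquad
I(Q)=\sum_AQ(A)\,\E_A\log\frac{\Lambda_A}{\Lambda_Q}.
\]
Thus $I(Q)$ is the mutual information between $A\sim Q$ and the
$p$-values.

\begin{definition}[Capacity]
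The capacity and the normalized capacity of $\cA$ are
\[
C=C(\cA,g)=\max_QI(Q),\qquad \kappa=\kappa(\cA,g)=\frac{C}{s\Delta}.
\]
\end{definition}

We write $Q^*$ for a maximizer. Since $C\le\min\{s\Delta,\log|\cA|\}$, we
have $\kappa\in[0,1]$. Reordering the hypotheses does not change $\kappa$.

\subsection{Technical connections with filtering and change detection}

\paragraph{Causal estimation.}
The closest precedents concern squared-error estimation in continuous
time. In white Gaussian noise, \citet{duncan1970} expressed mutual
information through causal estimation error. \citet{no2014} identified
the minimax causal error with capacity, and \citet{guo2005} showed that
causal error is an average of noncausal errors over signal-to-noise
ratios. These results suggested Theorems~\ref{thm:main}
and~\ref{thm:area}. They do not imply them: we need binary decisions in
discrete time, non-Gaussian alternatives, and an error guarantee that
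holds outside $\cA$. Because of the last requirement, a procedure must
earn its testing levels through discoveries even when its predictions are
nearly certain.

\paragraph{Change detection.}
For one run at an unknown position, $C/\Delta$ reduces to the classical
detection delay, of order $(\log m)/\Delta$ \citep{lorden1971}. The
capacity formula extends this to families in which the positions and
lengths of different runs constrain one another arbitrarily.

\section{Procedures with Predictable Allocations}
\label{s:proc}

We first give a rejection-count rule whose allocations may be learned
from the past. We then specify allocations for strong signals and for
clustered signals.

\subsection{A Rejection-Count Procedure}

Let $\delta\in(0,1/e)$ solve $e\delta\log(1/\delta)=\alpha$. Then
$\delta\ge\alpha^2/4$. The function
\[
h(x)=\frac{1}{(1+x)\{1+\log(1+x)\}^2},\qquad x\ge0,
\]
is decreasing and integrates to one.

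\begin{procedure}[Rejection counts with predictable allocations]
\label{proc:base}
Given predictable $w_i\in[0,1]$, put $W_i=\sum_{j\le i}w_j$ and test $H_i$
at
\[
T_i=\delta\,w_i\,h\!\left(\frac{W_i}{R_{i-1}+1}\right).
\]
\end{procedure}

The accumulated allocation $W_i$ takes the place of the testing position.
A stretch with zero allocations costs nothing, whatever its length.

\begin{theorem}[Finite-sample validity]
\label{thm:valid}
Procedure~\ref{proc:base} is $\alpha$-valid for all predictable
allocations.
\end{theorem}

The proof is given in Appendix~\ref{app:valid}. This is a supporting
result obtained by known arguments. It uses a supermartingale of the type
in \citet{katsevich2020} and \citet{xu2022}, followed by a tail
integration as in \citet{su2018}.

\subsection{Mixture Allocations for Arbitrary Arrangements}

For integers $k\ge3$, define the probability density
$f_k(u)=1/\{(k+1)\max(u,e^{-k})\}$ on $[0,1]$.

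\begin{procedure}[Mixture allocations]
\label{proc:mix}
Choose priors $Q_k$, $k\ge3$, on the subsets of $[m]$, and set
\[
M_{k,i}=\frac12+\frac12\sum_BQ_k(B)\prod_{j\in B,\,j\le i}f_k(P_j),
\qquad
\pi_{k,i}=\frac{\sum_{B\ni i}Q_k(B)\prod_{j\in B,\,j<i}f_k(P_j)}
{2M_{k,i-1}}.
\]
Apply Procedure~\ref{proc:base} with
\[
w_i=\sum_{k\ge3}k^{-4}w_{k,i},\qquad
w_{k,i}=\pi_{k,i}\one\{\pi_{k,i}f_k(0)\ge3\}.
\]
\end{procedure}

Here $\pi_{k,i}$ is a working probability that $H_i$ is false. Summing
over $k$ removes the need to know the effect size. The procedure is
$\alpha$-valid for any priors.

\begin{theorem}[Power for arbitrary arrangements]
\label{thm:mix}
Let $P_i=\Phib(X_i)$ for independent $X_i\sim\mathcal N(\mu_i,1)$, where
$\mu_i\ge\mu>0$ on $A\ne\emptyset$ and $\mu_i=0$ elsewhere. Put
$\varepsilon_\mu=c\{\mu^{-1}+\mu^{-2}\log(1/\alpha)\}$.
\begin{enumerate}
\item[(i)] For every family $\cA$ there are priors $Q_k$, depending only
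on $\cA$, such that for all $\mu$ and all $A\in\cA$,
Procedure~\ref{proc:mix} has
\[
\Pow\ge1-\kappa(\cA,g_\mu)-\varepsilon_\mu.
\]
\item[(ii)] If $Q_k=Q$ for all $k$, then
$\Pow\ge1-2\log\{1/Q(A)\}/(s\mu^2)-\varepsilon_\mu$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:mix}. Its main step shows that,
up to a remainder, the procedure makes one true discovery for every $k$
units of $\log M_{k,m}$.

\begin{remark}[Uniformity of the remainder]
The remainder does not involve $m$, $s$, the family, or the order. For
example, there are at most $m^2$ arithmetic progressions of length $s$.
With the uniform prior on them, periodic signals of unknown phase and
period are recovered with power tending to one whenever $\mu\to\infty$
and $\log m=o(s\mu^2)$.
\end{remark}

\subsection{A Screened Procedure for Clustered Arrangements}

At a fixed effect size, power near one requires thresholds near one. The
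next rule screens out almost all nulls and earns an initial set of
discoveries. It then uses large thresholds until a fixed number of
non-rejections has occurred, a stopping device taken from
\citet{lynch2017}.

\begin{procedure}[Screened two-stage procedure]
\label{proc:screen}
Choose a prior $Q$, a density $g$ (set to one at the endpoints), constants
$\eta,\lambda\in(0,1)$, and integers $n,r\ge1$. Let $\pi_i$ be the
posterior probability of $\{i\in A\}$ given $\cF_{i-1}$ under $Q$ and $g$.
Put $w_i=0$ for $i\le n$, and otherwise
\[
w_i=\one\Bigl\{\pi_{i-n}\ge\eta,\ \prod_{j=i-n}^{i-1}g(P_j)\ge1\Bigr\}.
\]
While $R_{i-1}<r$, use Procedure~\ref{proc:base} at level $\alpha/2$.
Afterwards use $T_i=\lambda w_i$. Stop once
$K=\lfloor\alpha(1-\lambda)r/2\rfloor$ hypotheses with $w_i=1$ have gone
unrejected in this second stage.
\end{procedure}

\begin{theorem}[Power for clustered arrangements]
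\label{thm:screen}
Procedure~\ref{proc:screen} is $\alpha$-valid for all parameter values.
Let $\cG$ consist of one regular density, or let
$\cG=\{g_\mu:\mu_0\le\mu\le\mu_1\}$ with $0<\mu_0\le\mu_1<\infty$. For
each $\varepsilon>0$ there is $\ell_0=\ell_0(\alpha,\varepsilon,\cG)$ such
that, whenever $g\in\cG$ and $\ell\ge\ell_0$, the parameters can be chosen
to give
\[
\min_{A\in\cA}\Pow_A\ge1-\kappa(\cA,g)-\varepsilon.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:screen}.

\begin{remark}[Connection with fallback]
If $Q$ is a two-state Markov chain with transition probabilities $p_{01}$
and $p_{11}$ into the signal state, then
\[
\pi_{i+1}=p_{01}+(p_{11}-p_{01})
\frac{\pi_i\,g(P_i)}{1-\pi_i+\pi_i\,g(P_i)}.
\]
Like the fallback recursion $L_{i+1}=\alpha\omega_{i+1}+D_iL_i$, this adds
a fresh allocation to an inherited one. The inherited part, however, can
grow before any rejection occurs.
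\end{remark}

\section{Optimal Power}
\label{s:opt}

\subsection{The Capacity Formula}

The following bound applies to all sequential procedures, including
randomized ones that know $\cA$ and $g$ and have no validity guarantee.

\begin{theorem}[Capacity bound]
\label{thm:converse}
For every $\cA$, every $g$, and every sequential procedure, some
$A\in\cA$ satisfies
\[
\Pow_A\le1-\kappa\,(1-\FDR_A)
+\frac{c}{\sqrt\ell}\left(1+\frac{\log\ell+\sqrt v}{\Delta}\right).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:converse}. A true discovery inside
a long run predicts the next several observations. Too many discoveries
would therefore predict the data better than the capacity permits.

Let $\Pi_\alpha(\cA,g)$ be the supremum of $\min_{A\in\cA}\Pow_A$ over all
$\alpha$-valid sequential procedures.

\begin{theorem}[Optimal power]
\label{thm:main}
Fix $\alpha\in(0,1)$. Let $\cG$ consist of one regular density, or let
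$\cG=\{g_\mu:\mu\ge\mu_0\}$ with $\mu_0>0$. As $\ell\to\infty$,
\[
\Pi_\alpha(\cA,g)=1-(1-\alpha)\,\kappa(\cA,g)+o(1),
\]
uniformly over $m$, $s$, $\cA$, and $g\in\cG$. Moreover, nonrandomized
$\alpha$-valid procedures attain worst-case power at least
$1-\kappa-o(1)$, and no sequential procedures with
$\max_{A\in\cA}\FDR_A\to0$ have worst-case power above $1-\kappa+o(1)$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{remark}[The role of long runs]
Without long runs, power can exceed the formula. If $\cA$ consists of all
singletons and $\mu^2=4\log m$, then $\kappa\to1/2$ by
Lemma~\ref{lem:block} and the bound $C\le\log m$, while Bonferroni has
power tending to one. Since $\kappa$ does not depend on the order,
Theorems~\ref{thm:mix} and~\ref{thm:main} show that, as $\mu\to\infty$, an
order producing long runs is asymptotically least favorable for a given
family.
\end{remark}

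\subsection{Comparison with Offline Testing}

In the Gaussian model, define the offline benchmark
\[
\beta(\cA,\mu)=\sup\ \min_{A\in\cA}\,(\Pow_A-\FDR_A).
\]
The supremum is over all offline procedures, which may use $\cA$ and
$\mu$. The benchmark lies in $[0,1]$ and is nondecreasing in $\mu$,
because weaker data can be simulated by rescaling and adding noise.

\begin{theorem}[Price of irrevocability]
\label{thm:area}
For every family $\cA$ and every $\mu>0$,
\[
1-\kappa(\cA,g_\mu)\ge\int_0^1\beta(\cA,\sqrt t\,\mu)\,dt
-c\,(\ell\mu^2)^{-1/4}.
\]
Consequently, if $\mu\to\infty$, or if $\ell\to\infty$ with $\mu$ bounded
away from zero, then for each fixed $\alpha$ there are nonrandomized
$\alpha$-valid sequential procedures with
\[
\min_{A\in\cA}\Pow_A\ge\int_0^1\beta(\cA,\sqrt t\,\mu)\,dt-o(1).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:area}. In these regimes,
multiplying the effect size by $\theta>1$ lets a sequential procedure
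recover at least a fraction $1-\theta^{-2}$ of the offline benchmark at
the original effect size. The critical effect size for nontrivial power is
therefore the same, to first order, for sequential and offline testing.

\begin{remark}[Sharpness]
\label{rem:sharp}
A \emph{block family} has $b$ groups, containing $q_1,\ldots,q_b$
intervals of length $\ell$, all disjoint. Each member consists of one
interval from every group. Fix $b$ and $\mu$, and let $\ell\to\infty$ with
$\log q_j/(\ell\Delta)\to x_j>0$. Lemma~\ref{lem:block} gives
$1-\kappa\le b^{-1}\sum_j(1-x_j)_++o(1)$. At effect size $\sqrt t\,\mu$
with $t>x_j$, the interval with the largest sum in group $j$ is correct
with probability tending to one. Hence
$\beta(\cA,\sqrt t\,\mu)\ge b^{-1}\#\{j:x_j<t\}-o(1)$. Integration shows
that the first inequality in Theorem~\ref{thm:area} is asymptotically an
equality. Taking $b=1$ and $x_1$ just below $\theta^{-2}$ shows that the
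factor $1-\theta^{-2}$ cannot be improved at vanishing FDR.
\end{remark}

\subsection{Decision-Based Rules and Arbitrary Dependence}

Call a threshold procedure \emph{decision-based} if $T_i$ is a function of
$D_1,\ldots,D_{i-1}$. This class contains LOND, LORD, conventional
fallback, and all four constructions of \citet{grandhi2026}, with any
weights.

\begin{theorem}[Two restrictions that preclude optimality]
\label{thm:limits}
Let $\cA$ consist of $q$ disjoint intervals of length $\ell$, with
$m=q\ell$. Consider the Gaussian model with $\ell\to\infty$ and
$0<\mu\le\sqrt{2\log q}-\sqrt{2\log\ell}-1$.
\begin{enumerate}
\item[(i)] Every decision-based procedure has
$\min_{A\in\cA}(\Pow_A-\FDR_A)\le o(1)$.
\item[(ii)] Every procedure, even an offline one, that controls the FDR at
level $\alpha$ for arbitrarily dependent, marginally valid $p$-values has
$\min_{A\in\cA}\Pow_A\le\alpha+o(1)$.
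\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:limits}. For
$\ell=\lceil\log^2q\rceil$, both classes need
$\mu\ge\{1-o(1)\}\sqrt{2\log m}$ to have nontrivial power. In contrast,
$\kappa\le(\log q)/(\ell\Delta)\to0$ for every fixed $\mu>0$, so
Procedure~\ref{proc:screen} has power tending to one.

\subsection{Illustration and Summary}

\begin{example}[Runs of unknown positions and lengths]
Let $\ell$ be an integer, and let $\cA$ contain all sets of size $s=b\ell$
with at most $b$ runs. Each member can be split into exactly $b$
intervals. Listing their starting points and lengths gives
\[
C\le\log\left\{\binom mb\binom sb\right\}
\le b\{\log(m/s)+2\log\ell+2\}.
\]
The family also contains a block family with all
$q_j=\lfloor m/s\rfloor$. Lemma~\ref{lem:block} and
Theorem~\ref{thm:main} therefore yield, as $\ell\to\infty$,
\[
\Pi_\alpha=1-(1-\alpha)\min\left\{1,\frac{\log(m/s)}{\ell\Delta}\right\}
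+o(1).
\]
\end{example}

Table~\ref{tab:summary} collects the general results.

\begin{table}[htbp]
\centering
\small
\caption{Best asymptotic worst-case power of valid sequential procedures
as the FDR level decreases slowly to zero.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
\textbf{Family} & \textbf{Alternative} & \textbf{Power} &
\textbf{Result}\\
\hline
Any with $\ell\to\infty$ & Regular, or Gaussian with $\mu\ge\mu_0$ &
$=1-\kappa$ & Theorem~\ref{thm:main}\\
Any & Gaussian with $\mu\to\infty$ & $\ge1-\kappa$ &
Theorem~\ref{thm:mix}\\
Any & Gaussian with $\mu\to\infty$ &
$\ge\int_0^1\beta(\cA,\sqrt t\,\mu)\,dt$ & Theorem~\ref{thm:area}\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusions}
\label{s:disc}

For clustered signals, one number determines what prior knowledge of the
arrangement is worth in ordered FDR testing. The optimal allocations are
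built from predictions of where the next signal lies. A misspecified
family can reduce power but cannot invalidate the error guarantee.

The results have limits. Validity holds in finite samples under
\eqref{eq:null}, whereas optimality is asymptotic and is evaluated under
independence. The constants are large, and we make no claim about
performance at moderate sample sizes. Procedure~\ref{proc:screen} uses the
alternative density, and a capacity-achieving prior may be hard to
compute. The exact optimal power for general families with bounded run
lengths remains open, as does the quantity that should replace capacity
under positive or arbitrary dependence.

\appendix

\section{Auxiliary bounds}

Nonnegativity of Kullback--Leibler divergence gives, for every probability
density $\Gamma$ of the data,
\begin{equation}
I(Q)\le\sum_AQ(A)\,\E_A\log(\Lambda_A/\Gamma).
\label{eq:golden}
\end{equation}
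Since $|\log\Lambda_Q|\le\sum_i|\log g(P_i)|$, the map
$Q\mapsto\E_A\log\Lambda_Q$ is continuous, and $Q^*$ exists. Part (i) below
is the classical redundancy--capacity theorem \citep{kemperman1974}; we
include its proof.

\begin{lemma}[Mixture bounds]
\label{lem:mixture}
(i) For all $A\in\cA$, $\E_A\log(\Lambda_A/\Lambda_{Q^*})\le C$, with
equality if $Q^*(A)>0$.

(ii) If $\log f$ is bounded, there is a prior $Q$ on $\cA$ such that
\[
\E_A\log\sum_BQ(B)\prod_{i\in B}f(P_i)\ge s\int g\log f-C,
\qquad A\in\cA.
\]
\end{lemma}

\begin{proof}
(i) Let $Q_t$ mix $Q^*$ and the point mass at $A$ with weights $1-t$ and
$t$. By \eqref{eq:golden},
$C\ge I(Q_t)\ge(1-t)C+t\,\E_A\log(\Lambda_A/\Lambda_{Q_t})$.
Rearrange, divide by $t$, and let $t\downarrow0$. Equality on the support
follows because the $Q^*$-average equals $C$.

(ii) Let $\Psi(Q,Q')$ be the average of the left side over $A\sim Q'$.
Jensen's inequality with the posterior weights gives
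\[
\log\sum_BQ(B)\prod_{i\in B}f(P_i)\ge
\sum_B\frac{Q(B)\Lambda_B}{\Lambda_Q}
\Bigl\{\sum_{i\in B}\log f(P_i)-\log\frac{\Lambda_B}{\Lambda_Q}\Bigr\}.
\]
Hence $\Psi(Q,Q)\ge s\int g\log f-I(Q)$. The function $\Psi$ is continuous
on a product of simplices, concave in $Q$, and linear in $Q'$. The minimax
theorem \citep{sion1958} gives
$\max_Q\min_{Q'}\Psi=\min_{Q'}\max_Q\Psi\ge\min_{Q'}\Psi(Q',Q')$.
\end{proof}

For $\tau\ge2$, the \emph{truncation} of a procedure retains its first
$\lfloor\tau s\rfloor$ rejections. Write $D_i'$ for its decisions and $S'$
for its number of true discoveries. Truncation preserves the sequential
and decision-based properties.

\begin{lemma}[Truncation]
\label{lem:trunc}
For $x\in[0,1]$,
\[
x\{1-\FDP(m)\}-(1-S_m/s)\le\{x-(1-S'/s)\}_++1/\tau.
\]
In particular, $S_m/s-\FDP(m)\le S'/s+1/\tau$.
\end{lemma}

\begin{proof}
If $R_m\le\tau s$, then $S'=S_m$. Otherwise
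$1-\FDP(m)\le s/R_m<1/\tau$.
\end{proof}

\begin{lemma}[Waiting for a rejection]
\label{lem:wait}
Fix $j\ge1$ and $p>0$. Suppose that events $\mathcal E_i\in\cF_{i-1}$ imply
both $R_{i-1}+1=j$ and $\Pr(D_i=1\mid\cF_{i-1})\ge p$. Then
$\sum_i\Pr(\mathcal E_i)\le1/p$.
\end{lemma}

\begin{proof}
There is at most one $j$th rejection, so
$p\sum_i\Pr(\mathcal E_i)\le\E\sum_iD_i\one_{\mathcal E_i}\le1$.
\end{proof}

\begin{lemma}[Block families]
\label{lem:block}
Let $\sigma^2\le v$ be the variance of $\log g(P)$ for $P\sim g$. The block
family of Remark~\ref{rem:sharp} has
$C\ge\sum_{j=1}^b\{\min(\ell\Delta,\log q_j)-\log2-\sigma\sqrt\ell\}$.
\end{lemma}

\begin{proof}
Under the uniform prior, information adds over groups, so consider one
group of $q$ intervals. Then $I(Q)=\ell\Delta-\E_A\log\Lambda_Q$. Jensen's
inequality over the null intervals gives
\[
\E_A\log\Lambda_Q\le\E_A\log(1+\Lambda_A/q)
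\le\log2+(\ell\Delta-\log q)_++\sigma\sqrt\ell.\qedhere
\]
\end{proof}

Finally, call $i\in[m]$ a \emph{change point} of $A$ if exactly one of
$i-1$ and $i$ lies in $A$. A member of $\cA$ has at most $2b$ change
points.

\section{Proofs for the procedures}

\subsection{Proof of Theorem~\ref{thm:valid}}
\label{app:valid}

Since $h$ decreases and $R_i$ is nondecreasing,
\[
\sum_{i\le t}T_i\le\delta\int_0^\infty
h\!\left(\frac{x}{R_{t-1}+1}\right)dx=\delta(R_{t-1}+1).
\]
Fix $y\in(e\delta,1]$ and put $x=y/\delta>e$. For a null $i$,
\eqref{eq:null} gives
$\E[x^{D_i}\mid\cF_{i-1}]\le1+xT_i\le e^{xT_i}$. Thus
\[
Z_t=x^{V_t}\exp\Bigl(-x\sum_{i\le t,\,i\notin A}T_i\Bigr)
\]
is a nonnegative supermartingale with $Z_0=1$.

If $\max_t\FDP(t)\ge y$, the level $y$ is first reached at a false
rejection. At that time $V_t\ge1$ and $x\sum_{i\le t}T_i\le yR_t\le V_t$,
so $Z_t\ge(x/e)^{V_t}\ge x/e$. By Ville's maximal inequality, this has
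probability at most $e\delta/y$. Therefore
\[
\E\max_t\FDP(t)\le e\delta+\int_{e\delta}^1\frac{e\delta}{y}\,dy
=e\delta\log(1/\delta)=\alpha.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:mix}}
\label{app:mix}

\begin{lemma}[From evidence to discoveries]
\label{lem:evidence}
In the model of Theorem~\ref{thm:mix}, for any priors and
$3\le k\le\mu^2/2$,
\[
k\,\E S_m\ge\E\log M_{k,m}-cs\log(k/\alpha).
\]
\end{lemma}

\begin{proof}
Write $Y_{k,i}=M_{k,i}/M_{k,i-1}=1-\pi_{k,i}+\pi_{k,i}f_k(P_i)$, so that
$\log Y_{k,i}\le k$.

\emph{Total allocation.}
This step holds for every $k\ge3$. At a null, $Y_{k,i}$ has conditional
mean one. The function $y-1-\log y$ is nonnegative and is at least $y/4$
for $y\ge3$. Restricting to $\{P_i\le e^{-k}\}$ gives
\begin{equation}
-\E[\log Y_{k,i}\mid\cF_{i-1}]
=\E[Y_{k,i}-1-\log Y_{k,i}\mid\cF_{i-1}]
\ge\frac{w_{k,i}}{4(k+1)}.
\label{eq:drift}
\end{equation}
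Since $M_{k,0}=1$ and $M_{k,m}\ge1/2$, summation yields
$\E\sum_{i\notin A}w_{k,i}\le4(k+1)(sk+\log2)$. Consequently,
\begin{equation}
\E W_m\le s\sum_{k\ge3}\frac{4(k+1)^2+1}{k^4}\le3s.
\label{eq:mass}
\end{equation}

Now fix $k\le\mu^2/2$, and put $\nu=\sqrt{2k}$ and $L=\log(k/\delta)$. Then
$2\le L\le c\log(k/\alpha)$. By \eqref{eq:drift},
\begin{equation}
\E\log M_{k,m}\le\E\sum_{i\in A}\log Y_{k,i}\le sk.
\label{eq:signals}
\end{equation}
The lemma is immediate if $L>k$, so assume $L\le k$.

\emph{The first discoveries.}
Call a signal $i$ \emph{active} if $w_{k,i}>0$ and $W_i\le3ks$. Define the
increasing function $y$ by $e^{-y(u)}=\delta k^{-4}h(3ke^u)$. For $u\ge L$
we have $1+\log(1+3ke^u)\le3u$, and hence
\begin{equation}
e^u\le e^{y(u)}\le36\,e^{5L}u^2e^u.
\label{eq:y}
\end{equation}
Put $u_j=\log(s/j)$. An active signal with $R_{i-1}+1=j$ has
\begin{equation}
T_i\ge\pi_{k,i}\,e^{-y(u_j)}\ge e^{-k-y(u_j)}.
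\label{eq:T}
\end{equation}
Call it \emph{early} if $u_j\ge u_*$, where $u_*=48^2L$.

For an early signal, write $y=y(u_j)$ and let $z>0$ solve
$y=\nu z+z^2/2$. Since $\Phib(\nu+z)\le e^{-k-y}$ and $\mu_i\ge\nu\ge2$,
its conditional rejection probability is at least
\[
\Phib(z)\ge\tfrac12e^{-z^2/2-z}\ge\tfrac12e^{-y+\nu z/2}.
\]
The first bound is Jensen's inequality applied to
$2\Phib(z)=e^{-z^2/2}\,\E e^{-z|Z|}$, with $Z$ standard normal. Either
$\nu z\ge y/2$ or $z^2\ge y$. As $y\ge u_j\ge L$ and $\nu^2\ge L$, both
cases give $\nu z\ge\sqrt{Lu_j}/2$. By Lemma~\ref{lem:wait} and
\eqref{eq:y}, the expected number of early signals is at most
\[
72\,e^{5L}\sum_{j:\,u_j\ge u_*}\frac sj\,u_j^2e^{-\sqrt{Lu_j}/4}
\le cse^{-L}\sum_{j:\,u_j\ge u_*}\frac1{ju_j^2}\le\frac{cs}{k}.
\]
Here we used $e^{-\sqrt{Lu_j}/8}\le e^{-6L}$ and
$u^2e^{-\sqrt u/8}\le cu^{-2}$. The last sum is bounded because the terms
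$1/j$ with a given value of $\lfloor u_j\rfloor$ total at most two.

\emph{Accounting for all signals.}
By \eqref{eq:mass}, the expected number of signals with $W_i>3ks$ is at
most $s/k$. These signals, the early ones, and the rejected ones each
contribute at most $k$ to the sum in \eqref{eq:signals}. Their expected
total is at most $cs+k\,\E S_m$.

Any other signal either has $w_{k,i}=0$, so that $Y_{k,i}\le4$, or is
active, not early, and unrejected. In the latter case, \eqref{eq:T} gives
$Y_{k,i}\le1+\pi_{k,i}/P_i\le1+e^{y(u_*)}$. By \eqref{eq:y}, each such
signal contributes at most $cL$.
\end{proof}

\begin{proof}[Completion of the proof]
If $\mu^2<6$, the claims are trivial for $c\ge3$. Otherwise take
$k=\lfloor\mu^2/2\rfloor$ and $\nu=\sqrt{2k}$. The Chernoff bound
$\log\{1/\Phib(\nu+Z)\}\ge k+\nu Z$ gives
\[
\int g_\nu\log f_k\ge k-\nu-\log(k+1).
\]
For (i), choose each $Q_k$ from Lemma~\ref{lem:mixture}(ii), with $f=f_k$
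and alternative $g_{\sqrt{2k}}$. Because $M_{k,m}$ is nonincreasing in
every $p$-value, lowering the signal means to $\nu$ cannot increase
$\E\log M_{k,m}$. Also $C(\cA,g_\nu)\le C(\cA,g_\mu)$ by data processing.
Thus
\[
\E\log M_{k,m}\ge s(k-c\mu)-C(\cA,g_\mu).
\]
Lemma~\ref{lem:evidence} gives
$k(1-\Pow)\le C(\cA,g_\mu)/s+c\{\mu+\log(1/\alpha)\}$. Replacing $k$ by
$\mu^2/2$ increases the left side by at most one, which proves (i).

For (ii), keep only the term $B=A$ in $M_{k,m}$. The same bounds then hold
with $\log\{1/Q(A)\}$ in place of the capacity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:screen}}
\label{app:screen}

\emph{Validity.}
Let $N_0$ count the nulls tested at level $\lambda$ in the second stage.
Each goes unrejected with conditional probability at least $1-\lambda$, so
$(1-\lambda)\E N_0\le K$. In this stage $R_t\ge r$, so the FDP exceeds its
value at the end of the first stage by at most $N_0/r$. By
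Theorem~\ref{thm:valid}, the expected maximal FDP is at most
$\alpha/2+K/\{(1-\lambda)r\}\le\alpha$.

For the power bound, fix $\varepsilon\in(0,1)$ and take $Q=Q^*$,
$n=\lceil\sqrt\ell\rceil$, and $r=\lceil\gamma s\rceil$. The constants
$\eta,\gamma,\lambda$ are chosen below. All limits are for $\ell\to\infty$,
which forces $s\to\infty$, and are uniform in $m$, $\cA$, and $A\in\cA$.

\emph{Prediction.}
We have $\Lambda_{Q^*}=\prod_i\{1-\pi_i+\pi_ig(P_i)\}$. Consider the
conditional mean of the logarithm of the $i$th factor. At a signal it is at
most $\Delta$, because the factor is a probability density in $P_i$. If
$\pi_i<\eta$, it is also at most $\int g\log(1+\eta g)$. By dominated
convergence, we can fix $\eta$ so that this integral is at most
$\varepsilon\Delta$.

At a null, the conditional mean is $-d(\pi_i)$, where
$d(\pi)=-\int\log(1-\pi+\pi g)$. The function $d$ is convex, vanishes at
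zero, and is positive elsewhere, so it is increasing. Let $F_1$ and $F_0$
be the expected numbers of signals and nulls with $\pi_i\ge\eta$.
Lemma~\ref{lem:mixture}(i) gives
\[
s\Delta(1-\kappa)\le\E_A\log\Lambda_{Q^*}
\le\Delta F_1+\varepsilon s\Delta-d(\eta)F_0.
\]
Hence $s-F_1\le s(\kappa+\varepsilon)$ and $F_0\le2s\Delta/d(\eta)$.

\emph{Screening.}
At most $2bn=o(s)$ positions $i$ have a change point in $(i-n,i]$. Every
other position is either a null with $i\le n$, or has $i>n$ and the same
status as all of $i-n,\ldots,i-1$. In the second case, the product test
defining $w_i$ is independent of $\pi_{i-n}$. By Markov's inequality it
errs with probability at most $\rho^n$, where $\rho=\int\sqrt g<1$.
Therefore
\begin{align}
\E_A\sum_{i\in A}(1-w_i)&\le s-F_1+s\rho^n+2bn
\le s(\kappa+\varepsilon)+o(s),\label{eq:miss}\\
\E_A\sum_{i\notin A}w_i&\le\rho^nF_0+2bn=o(s).\label{eq:false}
\end{align}
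In particular, $\Pr_A(W_m>2s)\to0$.

\emph{First stage.}
Let $G$ be the distribution function of $g$, and let $\delta$ correspond to
level $\alpha/2$. By Lemma~\ref{lem:wait}, the expected number of
first-stage signals with $w_i=1$ and $W_i\le2s$ is at most
\[
\sum_{j=1}^r\frac1{G\{\delta h(2s/j)\}}
\le s\int_0^{r/s}\frac{dx}{G\{\delta h(2/x)\}}.
\]
For small $u$, regularity gives $G(u)\ge ug(u)\ge u\log^4(1/u)$. The
integrand is thus $O\{x^{-1}\log^{-2}(1/x)\}$ near zero. Fix
$\gamma\in(0,1)$ so that its integral over $(0,2\gamma)$ is at most
$\varepsilon$. The first stage then contains at most $\varepsilon s+o(s)$
signals with $w_i=1$, in expectation.

\emph{Second stage.}
Since $1-G(\lambda)\le(1-\lambda)g(\lambda)$, we can fix $\lambda$ with
$1-G(\lambda)\le\varepsilon\alpha\gamma(1-\lambda)/2$. Let $N_1$ count all
$i$ with $w_i=1$ and $P_i>\lambda$. By \eqref{eq:false},
\[
\E_AN_1\le s\{1-G(\lambda)\}+o(s),\qquad
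\Pr\nolimits_A(N_1\ge K)\le\varepsilon+o(1).
\]
After the first stage, at most $N_1+s\one\{N_1\ge K\}$ signals with $w_i=1$
are missed. This has expectation at most $2\varepsilon s+o(s)$. Together
with \eqref{eq:miss} and the first-stage bound, we obtain
$1-\Pow_A\le\kappa+4\varepsilon+o(1)$.

All choices are uniform over $g_\mu$ with $\mu_0\le\mu\le\mu_1$. Indeed,
$\int g_\mu\log(1+\eta g_\mu)\le\eta e^{\mu^2}$ and $\rho=e^{-\mu^2/8}$,
while $d(\eta)$ is positive and continuous in $\mu$, and $G$ is bounded
below by its version at $\mu_0$. Replacing $\varepsilon$ by $\varepsilon/5$
completes the proof.\qed

\section{Proofs of the optimality results}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

Draw $A\sim Q^*$, and then draw the data from $\Pr_A$. Expectations without
a subscript refer to this joint law. Put
$\xi=\log(\Lambda_A/\Lambda_{Q^*})$. By Lemma~\ref{lem:mixture}(i),
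$\E[\xi\mid A]=C$.

\emph{Concentration.}
We use the Efron--Stein inequality in the following form
\citep[Theorem~3.1]{blm2013}. If $Y$ is a square-integrable function of
independent variables, and $Y_i$ is a square-integrable function of all but
the $i$th, then $\operatorname{Var}Y\le\sum_i\E(Y-Y_i)^2$.

Apply it conditionally on $A$, with $Y=\log\Lambda_{Q^*}$ and
$Y_i=\log\sum_BQ^*(B)\Lambda_{B\setminus\{i\}}$. Then
$Y-Y_i=\log\{1-\zeta_i+\zeta_ig(P_i)\}$, where $\zeta_i$ is the posterior
probability of $\{i\in A\}$ given all $p$-values except $P_i$. For
$\zeta\in[0,1]$ and $x>0$,
\[
\log^2(1-\zeta+\zeta x)\le\min\{\log^2x,\ \zeta(x+\log^2x)\}.
\]
The second bound uses $\log(1+t)\le\sqrt t$ when $x\ge1$, and concavity of
the logarithm when $x<1$. A signal thus contributes at most $v$, and a null
at most $v\,\E[\zeta_i\mid A]$. Since $\E\sum_i\zeta_i=s$, we have
$\E\operatorname{Var}(Y\mid A)\le2sv$. Also
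$\operatorname{Var}(\log\Lambda_A\mid A)\le sv$. Hence
\begin{equation}
\E|\xi-C|\le3\sqrt{sv}.
\label{eq:conc}
\end{equation}

\emph{A density built from the decisions.}
Truncate the procedure at $\tau\ge2$, and fix an integer $n\ge1$. Let $O$
be an independent uniform residue modulo $n$. Call $a\in[m]$ an
\emph{anchor} if $a\equiv O$, and give it the window
$J_a=(a,a+n]\cap[m]$. Define
\begin{equation}
\Gamma=\prod_{a\text{ anchor}}
\left(1-\frac{D_a'}{\tau}+\frac{D_a'}{\tau}\Lambda_{J_a}\right).
\label{eq:Gamma}
\end{equation}
Each $D_a'$ is determined before its window begins. Given $O$ and the seed,
$\Gamma$ is therefore a probability density on $(0,1)^m$. In particular,
$\E[\Gamma/\Lambda_{Q^*}]=1$.

Call $J_a$ \emph{good} if $D_a'=1$ and $\{a\}\cup J_a\subseteq A$. For
$i\in A$, let $U_i$ indicate that $i$ lies in no good window. The factor of
a good window is at least $\Lambda_{J_a}/\tau$, and every factor is at
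least $1-D_a'/\tau\ge e^{-2D_a'/\tau}$. Thus
\begin{equation}
\log\frac{\Lambda_A}{\Gamma}\le\sum_{i\in A}U_i\log g(P_i)
+\sum_{a\text{ anchor}}
\left(\one\{a\in A\}\log\tau+\frac{2D_a'}{\tau}\right).
\label{eq:code}
\end{equation}
The windows, together with the initial segment preceding them, partition
$[m]$ into pieces of length at most $n$. If $U_i=1$, then the piece
containing $i$ either has an unrejected signal as its anchor or contains a
change point. Hence
\begin{equation}
\sum_{i\in A}U_i\le n\sum_{a\in A,\ a\text{ anchor}}(1-D_a')+2bn.
\label{eq:U}
\end{equation}

\emph{Conclusion.}
Given $A$, $O$, and the seed, the $U_i$ are predictable. The martingale sum
$Z=\sum_{i\in A}U_i\{\log g(P_i)-\Delta\}$ therefore satisfies
$\E|Z|\le\sqrt{sv}$. Combine
$\xi\le\log(\Lambda_A/\Gamma)+\Gamma/\Lambda_{Q^*}$ with \eqref{eq:code}
and \eqref{eq:U}, and average over $O$ alone. Each position is an anchor
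with probability $1/n$, and $\sum_iD_i'\le\tau s$. This gives the pathwise
bound
\[
\xi\le\Delta(s-S'+2bn)+\frac{s(\log\tau+2)}{n}
+\E_O\bigl[\,|Z|+\Gamma/\Lambda_{Q^*}\bigr].
\]
Dividing by $s\Delta$ and using \eqref{eq:conc},
\[
\E\{\kappa-(1-S'/s)\}_+\le
\frac{2n}{\ell}+\frac{\log\tau+2}{n\Delta}+\frac{4\sqrt{sv}+1}{s\Delta}.
\]
Apply Lemma~\ref{lem:trunc} with $x=\kappa$, and take
$n=\lceil\sqrt\ell\rceil$ and $\tau=2\ell$. Since $s\ge\ell\ge1$ and
$v\ge1$, the asserted inequality holds on average over $A\sim Q^*$. It
therefore holds for some $A\in\cA$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

On $\cG$, both $1/\Delta$ and $\sqrt v/\Delta$ are bounded. The remainder
in Theorem~\ref{thm:converse} thus vanishes uniformly, which proves both
upper bounds.

For a single regular density, Theorem~\ref{thm:screen} gives nonrandomized
procedures with power at least $1-\kappa-o(1)$. In the Gaussian case, fix
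$\varepsilon>0$ and choose $\mu_1\ge\mu_0$ so that
$\varepsilon_\mu\le\varepsilon$ for $\mu\ge\mu_1$. Use
Theorem~\ref{thm:mix}(i) above $\mu_1$ and Theorem~\ref{thm:screen} on
$[\mu_0,\mu_1]$.

Finally, fix $\alpha'\in(0,\alpha)$. With probability $\alpha-\alpha'$,
reject every hypothesis. Otherwise run the preceding procedure at level
$\alpha'$. This rule is $\alpha$-valid and has power at least
$1-(1-\alpha+\alpha')\kappa-o(1)$. Let $\alpha'\downarrow0$.\qed

\subsection{Proof of Theorem~\ref{thm:area}}
\label{app:area}

We combine the window construction with the incremental-channel idea of
\citet{guo2005}. We may assume $\ell\mu^2>1$. Put
$N=\tau=\lceil(\ell\mu^2)^{1/4}\rceil$ and $n=\lceil\ell/N\rceil$.

Draw $A\sim Q^*$. Given $A$, observe $N$ independent Gaussian vectors, each
with effect size $\mu/\sqrt N$. Their sum is sufficient, so together they
carry information $C$ about $A$. The sum of the first $j$ vectors, divided
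by $\sqrt j$, has effect size $\sqrt{j/N}\,\mu$. For $1\le j<N$, apply to
it an offline procedure within $1/\tau$ of the benchmark, and truncate. By
Lemma~\ref{lem:trunc}, its number $S^{(j)}$ of true discoveries satisfies
\[
\E S^{(j)}/s\ge\beta(\cA,\sqrt{j/N}\,\mu)-2/\tau.
\]
For $j=0$, reject nothing.

Use the decisions at step $j$ in \eqref{eq:Gamma} to define a conditional
density for vector $j+1$. These decisions depend only on earlier vectors,
so we may now take $J_a=[a,a+n)\cap[m]$. Inequalities \eqref{eq:code} and
\eqref{eq:U} remain true. When $n=1$, every position is its own anchor and
the term $2bn$ can be dropped. For all $n$, it can thus be replaced by
$4b(n-1)$.

In each vector, a signal outside the good windows contributes $\Delta/N$ in
conditional mean. Apply \eqref{eq:golden} to the product of the $N$
conditional densities, and average over $O$ and the seeds. This gives
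\[
C\le\sum_{j=0}^{N-1}\left[\frac{\Delta}{N}
\bigl\{s-\E S^{(j)}+4b(n-1)\bigr\}+\frac{s(\log\tau+2)}{n}\right].
\]
By monotonicity,
$N^{-1}\sum_{j=1}^{N-1}\beta(\cA,\sqrt{j/N}\,\mu)
\ge\int_0^1\beta(\cA,\sqrt t\,\mu)\,dt-1/N$. Consequently,
\[
\kappa\le1-\int_0^1\beta(\cA,\sqrt t\,\mu)\,dt
+\frac7N+\frac{2N^2(\log N+2)}{\ell\mu^2}.
\]
The last two terms total at most $c(\ell\mu^2)^{-1/4}$. The second
assertion follows from Theorems~\ref{thm:mix}(i) and~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

Put $z=\sqrt{2\log\ell}$ and $\bar g=\exp(\mu^2/2+\mu z)\ge1$. On
$\{X_i\le\mu+z\}$, the likelihood ratio of a signal is at most $\bar g$.
The assumptions give
\[
\ell\,\Phib(z)\to0,\qquad
\frac{\bar g\ell}{q}=\frac{e^{(\mu+z)^2/2}}{q}
\le e^{1/2-\sqrt{2\log q}}\to0.
\]

(i) Truncate at a fixed $\tau$. Fix an interval $A$ and condition on the
decisions preceding it. These have the same law under $\Pr_A$ as under the
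global null. Let $t_1,\ldots,t_\ell$ be the thresholds used in $A$ as long
as no rejection occurs there. Under the global null, the conditional
probability of a rejection in $A$ is
\[
a_A=1-\prod_j(1-t_j)\ge\tfrac12\min\Bigl(1,\sum_jt_j\Bigr).
\]
Under $\Pr_A$, it is at most
$\ell\,\Phib(z)+\min(1,\bar g\sum_jt_j)\le\ell\,\Phib(z)+2\bar g\,a_A$.
By truncation, the global-null expectations of the $a_A$ sum to at most
$\tau\ell$. Hence
\[
\frac1q\sum_{A\in\cA}\E_A[S'/s]
\le\ell\,\Phib(z)+\frac{2\tau\bar g\ell}{q}\to0.
\]
Apply Lemma~\ref{lem:trunc}, and then let $\tau\to\infty$.

(ii) Draw $A$ uniformly and draw the data from $\Pr_A$. If $X_i\le\mu+z$
for all $i\in A$, keep the $p$-values with probability $(1+\bar g/q)^{-1}$.
In all other cases replace every $p$-value by one. The resulting variables
satisfy
\[
\Pr(P_i'\le u)\le\frac{u+\bar gu/q}{1+\bar g/q}=u,\qquad u<1.
\]
They form a marginally valid global-null vector, so the procedure makes a
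rejection on them with probability at most $\alpha$. Under the original
mixture, the probability of any rejection is therefore at most
$\alpha(1+\bar g/q)+\ell\,\Phib(z)=\alpha+o(1)$. This bounds the average
power.\qed

\end{document}
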